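# Primal-Dual Bundle Methods with Memory Converge for Every Step-Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bundle dual ascent method (BDA) and the bundle method of multipliers (BMM) of Zheng, Liu and Wu solve convex problems with linear equality constraints. Their convergence theorems require small primal and dual step-sizes. We show that both restrictions disappear when the models retain enough past cuts, with no null steps, descent test or line search. For strongly convex objectives and arbitrary step-sizes, we prove convergence, an $o(1/k)$ best-iterate rate for the squared error, and, for smooth objectives, a linear rate with an explicit dimension-free factor. The linear rate needs only boundedly many cuts. The primal memory required is proportional to the condition number and independent of the step-sizes, and an explicit cycle shows that this order is necessary. For models without memory, we enlarge the step-size region of BDA and improve its rate by a factor of the order of the condition number.

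## 1 Introduction

We study the problem
$$\operatorname*{minimize}_{x\in\mathbb R^n}\ F(x)=f(x)+h(x)\qquad\text{subject to}\quad Ax=b,\tag{1}$$
with $0\neq A\in\mathbb R^{m\times n}$, a convex $\beta$-smooth function $f$, and a convex function $h$ that may take the value $+\infty$.

Dual ascent, the method of multipliers [2] and their linearized versions [3, 4] take proximal steps on simple models of the primal and dual functions. Zheng, Liu and Wu [1] replaced these models by bundle models and obtained BDA and BMM, with primal step-size $1/c_p$ and dual step-size $1/c_d$. For $\mu$-strongly convex $f$, their Theorem 3.1 proves that BDA converges if
$$c_p>2\beta^2/\mu,\qquad c_d>2\|A\|^2/\mu,$$
and that it converges linearly if also $h\equiv0$. Their Theorem 3.3 treats BMM with penalty $\rho$ under $c_p>\beta$ and $c_d>1/\rho$, and its linear rate again needs $c_p>2\beta^2/\mu$. These conditions are the same for every model, although the experiments in [1] show that larger bundles tolerate larger steps. Later work on momentum [5] and on decentralized optimization [6] also reports this robustness numerically.

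The guarantees we know for arbitrary proximal parameters use an extra mechanism. Classical bundle methods take null steps, keeping the proximal center fixed until a test is passed [7, 8, 9], and so does the bundle-based augmented Lagrangian method [10]. Gradient methods with memory adjust the parameter by backtracking [11], and truncated models use a known optimal value [12]. BDA and BMM move both centers at every iteration.

We show that memory alone stabilizes these methods. The relevant property of a model is its *depth*, the number of recent aggregate cuts that it retains. The full cutting-plane model has infinite depth. Our contributions are the following.

1) For strongly convex $f$ and sufficiently deep models, BDA and BMM converge for **all** $c_p,c_d>0$. They converge linearly, with bounded memory, when $h\equiv0$ (Theorem 3.1). The same holds for their variants with exact primal updates (Theorem 3.2).
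2) Without memory, BDA converges under the weaker condition $\beta/c_p+\|A\|^2/(\mu c_d)<1$, with a better order of contraction (Theorem 3.3).
3) Without strong convexity, the KKT residual of BMM with infinite depth vanishes for all step-sizes if $\operatorname{dom}h$ is bounded (Theorem 3.4).
4) Primal depth $48\beta/\mu$ suffices for all step-sizes, whereas depth $\beta/(8\mu)$ can fail (Theorem 4.1).

The closest earlier scheme is the unconstrained proximal cutting-plane method in [13, Ch. 5], which also moves its center at every step and is shown there to terminate for polyhedral objectives. We know of no earlier rate or memory bound for it that holds at every step-size. Several of our tools have precedents. Aggregate cuts are due to Kiwiel [14]. Iterates serve as comparison points in the last-iterate analysis of [15], which uses earlier iterates where we use later ones. Tracking the minimizer of the Lagrangian is a familiar device [16]. Our boundedness proof adapts Pazy's asymptotic velocity argument [17], and symmetric cycles were used against the heavy-ball method in [18].

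Section 2 describes the algorithms and models, Section 3 states the convergence results, Section 4 gives the lower bound, and Section 5 concludes. The proofs are in the appendices.

**Notation and Definition.** Norms are Euclidean, $\sigma_A$ is the smallest non-zero singular value of $A$, and $t_\pm=\max\{\pm t,0\}$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. For a nonnegative $\ell$-smooth function $\psi$, the descent lemma gives
$$\|\nabla\psi(y)\|^2\le2\ell\psi(y),\qquad\sqrt{\psi(y')}\le\sqrt{\psi(y)}+\sqrt{\ell/2}\,\|y'-y\|.\tag{2}$$
The letter $C$ denotes a nonnegative constant that may change from line to line. It may depend on the problem, the parameters and the run, but not on iteration counters.

## 2 Algorithm Development

### 2.1 Preliminaries: BDA and BMM

Fix $\rho\ge0$ and let
$$L(x,v)=F(x)+\langle v,Ax-b\rangle+\tfrac\rho2\|Ax-b\|^2,\qquad q(v)=\inf_xL(x,v).$$
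Given models $\hat f^k$ of $f$ and $\hat q^k$ of $q$, the methods of [1] are
$$x^{k+1}=\arg\min_x\ \hat f^k(x)+h(x)+\langle v^k,Ax-b\rangle+\tfrac\rho2\|Ax-b\|^2+\tfrac{c_p}2\|x-x^k\|^2,\tag{3}$$
$$v^{k+1}=\arg\min_v\ -\hat q^k(v)+\tfrac{c_d}2\|v-v^k\|^2.\tag{4}$$
This is **BDA** if $\rho=0$ and **BMM** if $\rho>0$. The variants **BDA-D** and **BMM-D** replace (3) by $x^{k+1}\in\arg\min_xL(x,v^k)$, where a minimizer is assumed to exist.

### 2.2 Aggregate cuts and depth

For $k\ge1$, optimality in (3) provides $\hat g^k\in\partial\hat f^{k-1}(x^k)$ and $s^k\in\partial h(x^k)$ with
$$\hat g^k+s^k+A^Tv^{k-1}+\rho A^T(Ax^k-b)+c_p(x^k-x^{k-1})=0.\tag{5}$$
The *aggregate cuts* are the affine functions
$$\bar f^k(x)=\hat f^{k-1}(x^k)+\langle\hat g^k,x-x^k\rangle,\qquad\bar q^k(v)=\hat q^{k-1}(v^k)+c_d\langle v^k-v^{k-1},v-v^k\rangle.\tag{6}$$
For convex primal and concave dual models, $\bar f^k\le\hat f^{k-1}$ and $\bar q^k\ge\hat q^{k-1}$.

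**Definition.** Let $M\in\{0,1,2,\dots,\infty\}$. The primal models have *depth* $M$ if $\hat f^k\ge\bar f^j$ whenever $1\le j\le k<j+M$. The dual models have depth $M$ if $\hat q^k\le\bar q^j$ for the same indices.

### 2.3 Candidates of models with a given depth

The cuts generated at iteration $k$ are $f(x^k)+\langle\nabla f(x^k),\cdot-x^k\rangle$ for $f$ and $L(x^{k+1},\cdot)$ for $q$. We describe primal models. The dual ones use minima in place of maxima.

- **Full cutting-plane model.** The maximum of all cuts generated so far, with or without a Polyak lower bound, increases with $k$. It therefore has infinite depth.
- **Cutting-plane model with delayed deletion.** Delete a cut only after its multiplier has been zero in $M$ consecutive subproblems. Each aggregate cut is a convex combination of the cuts with positive multipliers, so the depth is $M$.
- **$(M+1)$-cut model.** The maximum of the newest cut and the last $M$ aggregate cuts has depth $M$. For $M=1$ it is the two-cut model of [1], with the subgradient from (5).

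The subproblems have the same form as in [1].

## 3 Convergence Analysis

### 3.1 Assumptions and assisting lemmas

The following two assumptions are in force throughout.

**Assumption 1.**
(a) $f$ is convex and $\beta$-smooth, and $h$ is proper, closed and convex.
(b) Problem (1) has a solution $x^\star$, with value $F^\star$.
(c) Some point in the relative interior of $\operatorname{dom}h$ satisfies $Ax=b$.
(d) Either $f$ is $\mu$-strongly convex with $\mu>0$, or $\rho>0$.

Condition (c) is automatic for real-valued $h$. It is not stated in [1], whose analysis uses the existence of a Lagrange multiplier. Condition (c) is the standard sufficient condition for that.

**Assumption 2 (Models, as in [1]).** Each $\hat f^k$ is convex, each $\hat q^k$ is concave, and
$$f(x^k)+\langle\nabla f(x^k),\cdot-x^k\rangle\le\hat f^k\le f,\qquad q\le\hat q^k\le L(x^{k+1},\cdot).$$

The models of Section 2.3 satisfy Assumption 2. Let $\mathcal S=\operatorname{span}(A\operatorname{dom}h-b)$, let $\mathcal V=v^0+\mathcal S$, and let $V^\star$ be the set of maximizers of $q$ in $\mathcal V$. Put
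$$\ell=\min\{\|A\|^2/\mu,\ 1/\rho\},\qquad\nu=(\rho+\beta/\sigma_A^2)^{-1},$$
where $1/0=\infty$, and $\mu=0$ if $f$ is not strongly convex.

**Lemma 3.1.** The function $q$ is finite and $\ell$-smooth, $\max q=F^\star$, and all $v^k$ lie in $\mathcal V$. The set $V^\star$ is nonempty, convex and compact, and $F^\star-q(v)\ge\epsilon_0\|v\|-C$ on $\mathcal V$ for some $\epsilon_0>0$. If $h\equiv0$, then $V^\star=\{v^\star\}$ and $F^\star-q(v)\ge\frac\nu2\|v-v^\star\|^2$ on $\mathcal V$.

*Proof.* See Appendix A.1. ∎

Because $v^k\in\mathcal V$ holds automatically, we do not need the range condition in [1, Assumption 5].

Let $\Gamma(x,v)=L(x,v)-q(v)\ge0$. We use the gaps
$$G_k=\Gamma(x^k,v^{k-1}),\qquad E_k=\Gamma(x^k,v^k),\qquad\Delta_k=F^\star-q(v^k),$$
and their model versions, which can be negative:
$$\hat G_k=G_k-f(x^k)+\hat f^{k-1}(x^k),\qquad\hat\Delta_k=F^\star-\hat q^{k-1}(v^k).$$
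We also write $p_k=\frac{c_p}2\|x^k-x^{k-1}\|^2$ and $d_k=\frac{c_d}2\|v^k-v^{k-1}\|^2$.

**Lemma 3.2.** For $j\ge1$ and $x\in\operatorname{dom}h$, update (3) satisfies
$$\hat G_j+p_j\le\Gamma(x,v^{j-1})-f(x)+\bar f^j(x)+\tfrac{c_p}2\big(\|x^{j-1}-x\|^2-\|x^j-x\|^2\big).\tag{7}$$
For $0\le i<k$ and $v^\star\in V^\star$, update (4) satisfies
$$\sum_{j=i+1}^k(\hat\Delta_j+d_j)\le\tfrac{c_d}2\big(\|v^i-v^\star\|^2-\|v^k-v^\star\|^2\big).\tag{8}$$
If the dual depth is at least $k-i$, it also satisfies
$$\sum_{j=i+1}^k(\hat\Delta_j+d_j)\le(k-i)\hat\Delta_k+\tfrac{c_d}2\|v^i-v^k\|^2.\tag{9}$$
Finally,
$$\hat G_j\ge G_j-\tfrac\beta2\|x^j-x^{j-1}\|^2,\qquad\hat\Delta_j\ge\Delta_j-E_j.\tag{10}$$

*Proof.* See Appendix A.2. ∎

With large steps, the negative model values in (8) can outweigh the terms $d_j$. When (9) is summed over all windows of a fixed length $T$, however, the model values cancel while each $d_j$ is counted $T$ times. The next lemma is a weighted form of this cancellation.

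**Lemma 3.3 (Window lemma).** Let $T\ge1$ and $N\ge s+T$ be integers, $\theta\in[0,1]$, and $1\le\gamma\le(1+\theta)^{1/T}$. Let $a_j\in\mathbb R$ and $\delta_j,R_i\ge0$ satisfy
$$\sum_{j=i+1}^{\min\{i+T,N\}}(a_j+\delta_j)\le R_i\qquad(s\le i<N),\tag{11}$$
$$\sum_{j=i+1}^{i+T}(a_j+\delta_j)\le Ta_{i+T}+R_i\qquad(s\le i\le N-T).\tag{12}$$
Then
$$\sum_{j=s+T}^N\gamma^j(\theta a_j+\delta_j)\le\frac2T\sum_{i=s}^{N-1}\gamma^iR_i+\sum_{j=s+1}^{s+T-1}\gamma^j(a_j)_-.\tag{13}$$
If $\theta=1$, hypothesis (12) is not needed.

*Proof.* See Appendix A.3. ∎

Applied to the primal update, this lemma bounds the errors $E_j$ of the dual cuts by the dual steps. Define
$$\theta_p=\min\Big\{1,\frac{c_p}\beta\Big\},\quad T_p=\Big\lceil\frac{48\max\{\beta,c_p\}}\mu\Big\rceil,\quad\gamma_p=(1+\theta_p)^{1/T_p},\quad\hat\ell=\frac{78\,\ell\,T_p^2}{\theta_p^2}.$$

**Lemma 3.4 (Tracking).** Let $f$ be $\mu$-strongly convex. Suppose that $c_p\ge\beta$ or that the primal depth is at least $48\beta/\mu$. Then, for each $\gamma\in[1,\gamma_p]$, BDA and BMM satisfy
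$$\sum_{j=1}^N\gamma^jE_j\le C+\frac{\hat\ell}2\sum_{j=1}^N\gamma^j\|v^j-v^{j-1}\|^2\qquad\text{for all }N\ge1.\tag{14}$$
For BDA-D and BMM-D, (14) holds with $\ell$ in place of $\hat\ell$ for every $\gamma\ge1$, under Assumptions 1–2 alone.

*Proof.* See Appendix A.4. ∎

### 3.2 Convergence of BDA and BMM

Let $z^k=(x^k,v^k)$, $z^\star=(x^\star,v^\star)$, and
$$\theta_d=\min\Big\{1,\frac{c_d}{\hat\ell}\Big\},\qquad T_d=\Big\lceil\frac{9\max\{\hat\ell,c_d\}}\nu\Big\rceil,\qquad\gamma_d=(1+\theta_d)^{1/T_d}.\tag{15}$$

**Theorem 3.1 (Convergence for every step-size).** Let $f$ be $\mu$-strongly convex, and let $\rho\ge0$, $c_p>0$ and $c_d>0$ be arbitrary. Let $\{z^k\}$ be generated by (3)–(4). If $c_p<\beta$, assume that the primal depth is at least $48\beta/\mu$.

(a) If the dual depth is infinite, then $x^k\to x^\star$, $\operatorname{dist}(v^k,V^\star)\to0$, and
$$\frac1k\sum_{t=k+1}^{2k}\|x^t-x^\star\|^2=o\Big(\frac1k\Big),\qquad\min_{t\le k}\|x^t-x^\star\|^2=o\Big(\frac1k\Big).$$

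(b) If $h\equiv0$ and the dual depth is at least $9\hat\ell/\nu$, then
$$\|z^k-z^\star\|^2=O(\gamma^{-k}),\qquad\gamma=\min\{\gamma_p,\gamma_d\}>1.$$

In particular, the full cutting-plane models meet all depth requirements for all step-sizes.

*Proof.* See Appendices B.1 and B.2. ∎

**Theorem 3.2 (Convergence of BDA-D and BMM-D).** Let $c_d>0$ be arbitrary and let $\{z^k\}$ be generated by BDA-D or BMM-D. Then $\|Ax^{k+1}-b\|^2\le2\ell\Delta_k$ and $\mu\|x^{k+1}-x^\star\|^2\le2\Delta_k$. Moreover:

(a) If the dual depth is infinite, then $\operatorname{dist}(v^k,V^\star)\to0$ and $\frac1k\sum_{t=k+1}^{2k}\Delta_t=o(1/k)$.

(b) If $h\equiv0$ and the dual depth is at least $9\ell/\nu$, then $\Delta_k+\|v^k-v^\star\|^2=O(\gamma_d^{-k})$, where (15) is evaluated with $\hat\ell=\ell$.

*Proof.* See Appendices B.1 and B.2. ∎

**Remark 1.** Theorems 3.2 and 3.4 of [1] require $c_d>\|A\|^2/\mu$ for BDA-D and $c_d\ge1/\rho$ for BMM-D. As in [1], our result for BMM-D needs no strong convexity. None of our depths or rate factors depends on $n$ or $m$. The depths $48\beta/\mu$ and $9\ell/\nu$ do not depend on the step-sizes, and $9\hat\ell/\nu$ does not depend on $c_d$.

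The next result uses no memory. Fix $v^\star\in V^\star$ and let $\mathcal E_k=\frac{c_p}2\|x^k-x^\star\|^2+\frac{c_d}2\|v^k-v^\star\|^2$.

**Theorem 3.3 (BDA with arbitrary models).** Let $f$ be $\mu$-strongly convex and
$$\varepsilon=1-\frac\beta{c_p}-\frac{\|A\|^2}{\mu c_d}>0.$$
Then BDA satisfies $\sum_k\|x^k-x^\star\|^2<\infty$. If $h\equiv0$, then $\mathcal E_{k+1}\le(1-\alpha)\mathcal E_k$ with $\alpha=\varepsilon\sigma_A^2/(7c_pc_d)$.

*Proof.* See Appendix B.3. ∎

**Remark 2.** This region strictly contains that of [1, Theorem 3.1]. Put $\kappa=\beta/\mu$ and $\chi=\|A\|^2/\sigma_A^2$. The choice $c_p=3\beta$, $c_d=3\|A\|^2/\mu$ gives $\alpha=1/(189\kappa\chi)$, whereas the constant in [1] is always below $1/(24\kappa^2\chi)$. The order $1/(\kappa\chi)$ was known for linear models [3].

### 3.3 Convergence of BMM without strong convexity

**Theorem 3.4.** Let $\rho,c_p,c_d>0$ be arbitrary and let both depths be infinite. If $\operatorname{dom}h$ is bounded, then the iterates of BMM are bounded. Whenever they are bounded,
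$$Ax^k-b\to0\qquad\text{and}\qquad g_F^k+A^Tv^k\to0\quad\text{for some }g_F^k\in\partial F(x^k).$$
Hence every cluster point of $\{z^k\}$ is a primal-dual solution of (1).

*Proof.* See Appendix B.4. ∎

## 4 Necessity of the Depth

The depths $48\beta/\mu$ in Theorem 3.1 and $9\ell/\nu$ in Theorem 3.2 are optimal up to absolute constants.

**Theorem 4.1.** For every integer $M\ge1$, there are instances of (1) with $h\equiv0$ and strongly convex $f$, and models satisfying Assumption 2, with the following properties.

(a) In the first instance $\beta/\mu=8M$, the primal depth is $M$ and the dual depth is infinite. With $c_p=\beta/16$, any $c_d>0$ and any $\rho\ge0$, the iteration (3)–(4) has a nonconstant periodic orbit.

(b) In the second instance $\ell/\nu=8M$ and the dual depth is $M$. With $c_d=\ell/16$, BDA-D has a nonconstant periodic orbit.

*Proof.* See Appendix B.5. ∎

The cycling models are $(M+1)$-cut models, warm-started with $M$ valid cuts.

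## 5 Conclusion

For strongly convex objectives, BDA and BMM need no step-size condition once their models are deep enough, and the primal depth required is of the order of the condition number.

Some cases remain open. When $h\not\equiv0$, Theorem 3.1(a) gives $o(\log k/k)$ for the average over all $t\le k$, compared with $O(1/k)$ for small steps. Theorem 3.4 needs boundedness and gives no rate. The sliding window of recent cuts used in the experiments of [1] need not have positive depth. Finally, our rate factors show that large steps are safe, but not that they are faster.

## Appendix A Proofs of the assisting lemmas

### A.1 Proof of Lemma 3.1

Assumption 1(a)–(c) yields a Lagrange multiplier [19, Theorem 28.2], so $\max q=F^\star$. The conjugate of a closed $\mu$-strongly convex function is $1/\mu$-smooth. For $\rho>0$, the function $-q$ is the Moreau envelope of the negative ordinary dual function [2], and so is $1/\rho$-smooth. Thus $q$ is finite and $\ell$-smooth.

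The function $q$ is invariant under translations in $\mathcal S^\perp$. Hence $V^\star\ne\emptyset$, and every affine majorant of $q$ has its slope in $\mathcal S$. Applying this to $\bar q^k$ gives $v^k-v^{k-1}\in\mathcal S$.

By [19, Theorem 6.6], $0$ lies in the relative interior of $A\operatorname{dom}h-b$. So there are finitely many $u_i\in\operatorname{dom}h$ such that the convex hull of the points $Au_i-b$ contains a ball of $\mathcal S$ with center $0$ and radius $\epsilon_0>0$. For $v\in\mathcal S$ this gives $q(v)\le\min_iL(u_i,v)\le C-\epsilon_0\|v\|$. By invariance the bound extends to $\mathcal V$, and so the closed convex set $V^\star$ is compact.

If $h\equiv0$, then $\mathcal S=\operatorname{Range}(A)$ and some $v^\star\in\mathcal V$ satisfies $\nabla f(x^\star)+A^Tv^\star=0$. For $v\in\mathcal V$ put $y=v-v^\star$ and $\xi=-\nu A^\dagger y$, so that $A\xi=-\nu y$ and $\|\xi\|\le\nu\|y\|/\sigma_A$. By smoothness of $f$,
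$$q(v)\le L(x^\star+\xi,v)\le F^\star+\langle y,A\xi\rangle+\tfrac\beta2\|\xi\|^2+\tfrac\rho2\|A\xi\|^2\le F^\star-\tfrac\nu2\|y\|^2.\qquad∎$$

### A.2 Proof of Lemma 3.2

By (5), $x^j$ minimizes the $c_p$-strongly convex function $\Gamma(\cdot,v^{j-1})-f+\bar f^j+\frac{c_p}2\|\cdot-x^{j-1}\|^2$. The minimum value is $\hat G_j+p_j$, which gives (7).

By (6), for every $v$,
$$\hat\Delta_j+d_j=F^\star-\bar q^j(v)+\tfrac{c_d}2\big(\|v^{j-1}-v\|^2-\|v^j-v\|^2\big).$$
Sum this over $i<j\le k$. For $v=v^\star$ we have $\bar q^j(v^\star)\ge q(v^\star)=F^\star$, which gives (8). For $v=v^k$ we have $\bar q^j(v^k)\ge\hat q^{k-1}(v^k)$, by the depth if $j<k$ and by (6) if $j=k$. This gives (9).

The inequalities (10) follow from Assumption 2 and the smoothness of $f$. ∎

### A.3 Proof of Lemma 3.3

Let $T_\gamma=\sum_{t=0}^{T-1}\gamma^t\in[T,(1+\theta)T]$ and $\lambda=(1-\theta)T_\gamma/T\in[0,1]$. For $i\le N-T$, take $1-\lambda$ times (11) plus $\lambda$ times (12). For $i>N-T$, take (11). Multiply the $i$th inequality by $\gamma^{i+T}/T_\gamma$ and sum over $i$.

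On the left, $a_j+\delta_j$ receives the weight $\sum_{i=\max\{s,j-T\}}^{j-1}\gamma^{i+T}/T_\gamma$. This equals $\gamma^j$ for $s+T\le j\le N$ and lies in $[0,\gamma^j]$ for $s<j<s+T$. The right side equals
$$(1-\theta)\sum_{j=s+T}^N\gamma^ja_j+\frac{\gamma^T}{T_\gamma}\sum_{i=s}^{N-1}\gamma^iR_i.$$
Since $\gamma^T/T_\gamma\le2/T$, rearranging gives (13). If $\theta=1$, then $\lambda=0$ and (12) is not used. ∎

### A.4 Proof of Lemma 3.4

Put $u_j=\frac\ell2\|v^j-v^{j-1}\|^2$. For $x\in\operatorname{dom}h$, the function $\Gamma(x,\cdot)$ is nonnegative and $\ell$-smooth, so (2) applies to it. In particular $\sqrt{E_j}\le\sqrt{G_j}+\sqrt{u_j}$. For BDA-D and BMM-D we have $G_j=0$, which proves the claim for them.

For BDA and BMM, let $x(v)$ be the minimizer of $L(\cdot,v)$. Then
$$\Gamma(x,v)\ge\tfrac\mu2\|x-x(v)\|^2.\tag{A1}$$
Write $T=T_p$ and $\theta=\theta_p$. It suffices to treat $N>T$. For $1\le i<N$, let $k=\min\{i+T,N\}$ and $U_i=T\sum_{t=i}^{k-1}u_t$. By the Cauchy–Schwarz inequality, $\frac\ell2\|v^t-v^{t'}\|^2\le U_i$ whenever $i-1\le t,t'\le k-1$.

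First take $x=x(v^{i-1})$ in (7). By (2), $\Gamma(x,v^{j-1})\le U_i$ for $i<j\le k$. Using $\bar f^j\le f$ and (A1), we get
$$\sum_{j=i+1}^k(\hat G_j+p_j)\le TU_i+\frac{c_p}\mu G_i.$$

Next suppose that $\theta<1$ and $k=i+T$, and take $x=x^k$ in (7). The primal depth is then at least $T$, so $\bar f^j(x^k)\le\hat f^{k-1}(x^k)$ for $i<j\le k$. With (2), this gives
$$\Gamma(x^k,v^{j-1})-f(x^k)+\bar f^j(x^k)\le\hat G_k+2\sqrt{G_kU_i}+U_i.$$
Comparing both $x^i$ and $x^k$ with $x(v^{i-1})$ through (A1) and (2) gives
$$\sqrt{\mu/2}\,\|x^i-x^k\|\le\sqrt{G_i}+\sqrt{G_k}+\sqrt{U_i}.$$

Thus the hypotheses of Lemma 3.3 hold with $s=1$, $a_j=\hat G_j$, $\delta_j=p_j$ and
$$R_i=T\big(2\sqrt{G_i'U_i}+U_i\big)+\frac{3c_p}\mu(G_i+G_i'+U_i),$$
where $G_i'=G_{i+T}$ if $i+T\le N$ and $G_i'=0$ otherwise. Since $c_p/\mu\le\theta T/48$ and $2\sqrt{G_i'U_i}\le\frac\theta8G_i'+\frac8\theta U_i$,
$$\frac{2R_i}{\theta T}\le\frac38G_i'+\frac18G_i+\frac{19}{\theta^2}U_i.$$
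By (10), $\theta\hat G_j+p_j\ge\theta G_j$. Also $\sum_i\gamma^iU_i\le T^2\sum_{j=1}^N\gamma^ju_j$. Hence (13) yields
$$\sum_{j=1}^N\gamma^jG_j\le C+\frac12\sum_{j=1}^N\gamma^jG_j+\frac{19T^2}{\theta^2}\sum_{j=1}^N\gamma^ju_j,$$
where $C$ collects terms with $j\le T$. Rearranging and using $E_j\le2G_j+2u_j$ gives (14). ∎

## Appendix B Proofs of the theorems

In B.1 and B.2 we read $\hat\ell=\ell$ and $\gamma_p=2$ for BDA-D and BMM-D. Since $\Gamma(x^\star,v^k)=\Delta_k$, inequality (A1) gives, for strongly convex $f$,
$$\tfrac\mu2\|x(v^k)-x^\star\|^2\le\Delta_k,\qquad\tfrac\mu4\|x^k-x^\star\|^2\le\Delta_k+E_k.\tag{B1}$$
For exact primal updates, $Ax^{k+1}-b=\nabla q(v^k)$. The first two inequalities of Theorem 3.2 therefore follow from (2), applied to $F^\star-q$, and from (B1).

### B.1 Proof of Theorems 3.1(b) and 3.2(b)

Let $T=T_d$, $\theta=\theta_d$, $\gamma=\min\{\gamma_p,\gamma_d\}$ and $N>T$. If $\theta<1$, the dual depth is at least $T$. By (8), (9) and the quadratic growth in Lemma 3.1, Lemma 3.3 applies with $s=1$, $a_j=\hat\Delta_j$, $\delta_j=d_j$ and
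$$R_i=\frac{2c_d}\nu(\Delta_i+\Delta_{i+T}),$$
where $\Delta_{i+T}$ is omitted if $i+T>N$. Since $c_d/\nu\le\theta T/9$,
$$\sum_{j=1}^N\gamma^j(\theta\hat\Delta_j+d_j)\le C+\frac89\theta\sum_{j=1}^N\gamma^j\Delta_j.$$
By (10), (14) and $\theta\hat\ell\le c_d$, the left side is at least $\theta\sum_{j=1}^N\gamma^j\Delta_j-C$. Therefore $\sum_j\gamma^j\Delta_j<\infty$.

Quadratic growth now gives $\sum_j\gamma^j\|v^j-v^\star\|^2<\infty$, and then (14) gives $\sum_j\gamma^jE_j<\infty$. Inequality (B1) completes the proof. ∎

### B.2 Proof of Theorems 3.1(a) and 3.2(a)

Write $c=c_d$, $\gamma=\gamma_p$ and $D_k=\operatorname{dist}(v^k,V^\star)$. By (B1), it suffices to prove
$$D_k\to0\qquad\text{and}\qquad\sum_{j=s+1}^{3s}(\Delta_j+E_j)\to0\quad(s\to\infty).\tag{B2}$$

Let $W_k$ be $\gamma^{-k}$ times the right side of (14) with $N=k$. Then $E_k\le W_k$ and $W_k=W_{k-1}/\gamma+(\hat\ell/c)d_k$. Since $\gamma>1$, there are constants $K\ge1$ and $K'>0$ with
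$$W_k\le Kd_k+K'(W_{k-1}-W_k),\qquad\text{and hence}\qquad\sum_{j=i+1}^kE_j\le K\sum_{j=i+1}^kd_j+K'W_i.\tag{B3}$$
We will also use $-\hat\Delta_j\le E_j$, which follows from (10).

**Step 1: $v^k$ and $W_k$ are bounded.** Fix $v^\star\in V^\star$ and let $r_k=\|v^k-v^\star\|$. The slope of $\bar q^j$ is $w_j=c(v^j-v^{j-1})$. Let $\bar w$ be the point of least norm in the closed convex hull of $\{w_j\}$, and let $\omega=\|\bar w\|$.

For each $\epsilon>0$, some finite convex combination of the $\bar q^j$ has slope of norm at most $\omega+\epsilon$. By infinite depth, it majorizes $\hat q^{k-1}$ for all large $k$. Thus
$$-\hat\Delta_k\le(\omega+\epsilon)r_k+C_\epsilon\qquad\text{for all }k\ge1.\tag{B4}$$

Suppose that $\omega>0$. From $\langle w_j,\bar w\rangle\ge\omega^2$ we get $r_k\ge\omega k/c-r_0$. From (8) and $d_k\ge\frac c2(r_k-r_{k-1})^2$ we get $c\,r_k(r_k-r_{k-1})\le-\hat\Delta_k$. So (B4) implies $\limsup(r_k-r_{k-1})\le\omega/c$, and hence $r_k=\omega k/c+o(k)$. Now (8) and (B4) give
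$$\frac{\omega^2N^2}{2c}-o(N^2)+\sum_{k=1}^Nd_k\le-\sum_{k=1}^N\hat\Delta_k\le\frac{\omega^2N^2}{2c}+o(N^2).$$
So $\sum_{k\le N}d_k=o(N^2)$. By (B3), $-\sum_{k\le N}\hat\Delta_k\le\sum_{k\le N}E_k=o(N^2)$, which contradicts the left inequality. Therefore $\omega=0$.

Let $t=1/(2K)$ and $\Phi_k=\frac c2r_k^2+2tK'W_k$. By (8), (B3) and (10),
$$\Phi_k-\Phi_{k-1}\le-\hat\Delta_k-2tW_k\le-t\Delta_k-tW_k-(1-t)\hat\Delta_k.$$
Lemma 3.1 and (B4) with $\epsilon=t\epsilon_0/2$ bound the right side by $C-\frac{t\epsilon_0}2r_k-tW_k$. So $\Phi_k>\Phi_{k-1}$ is possible only when $r_k$ and $W_k$, and hence $\Phi_k$, lie below a fixed bound. Thus $\{\Phi_k\}$ is bounded.

**Step 2: $H_s:=\sup_{j\ge s}(\hat\Delta_j)_-=O(1/s)$.** By Step 1, $H_1$ is finite. Let $1\le T\le s$. By (8) and (9), Lemma 3.3 applies with $\theta=0$, unit weights, $N=3s$ and $R_i=\frac c2(D_i^2+\|v^{i+T}-v^i\|^2)$. Bounding the first $T-1$ terms $d_j$ by (8), we obtain
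$$\sum_{j=s+1}^{3s}d_j\le\frac c2D_s^2+2TH_s+\frac cT\sum_{i=s}^{3s-1}\big(D_i^2+\|v^{i+T}-v^i\|^2\big).\tag{B5}$$
The iterates are bounded, so the choice $T=\lceil s/\sqrt{1+sH_s}\,\rceil$ gives
$$\sum_{j=s+1}^{3s}d_j\le C\sqrt{1+sH_s}.\tag{B6}$$

For $2s\le k\le3s$, inequality (9) with $i=s$, together with (B3) and (B6), yields
$$s(\hat\Delta_k)_-\le C+\sum_{j=s+1}^{3s}E_j\le C\sqrt{1+sH_s}.$$
The quantity $\sqrt{1+sH_s}/s$ is nonincreasing in $s$, and every $k\ge2s$ lies in $[2s',3s']$ for $s'=\lfloor k/2\rfloor\ge s$. Therefore $2sH_{2s}\le C\sqrt{1+sH_s}$. This recursion keeps $sH_s$ bounded along powers of two. Since $H_s$ is nonincreasing, $H_s=O(1/s)$.

**Step 3: $D_k\to0$ and $W_k\to0$.** By (10), (8) and (B3),
$$\sum_{j=s+1}^{3s}(\Delta_j+E_j)\le\frac c2D_s^2+2K\sum_{j=s+1}^{3s}d_j+2K'W_s.\tag{B7}$$
By Steps 1 and 2 and (B6), the right side is bounded in $s$. Let $\bar v^i$ be the projection of $v^i$ onto $V^\star$. By (8) and Step 2,
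$$\|v^k-\bar v^i\|^2\le D_i^2+C(k-i)/i\qquad(1\le i\le k).\tag{B8}$$

Fix $\epsilon\in(0,\frac12)$. For large $k$, (B7) provides $i=i(k)\in[(1-\epsilon)k,k]$ with $\Delta_i\le C/(\epsilon k)$. Since $q$ is continuous and the iterates are bounded in $\mathcal V$, we have $D_{i(k)}\to0$. Then (B8) gives $\limsup D_k^2\le C\epsilon$ with $C$ independent of $\epsilon$, so $D_k\to0$. By (8), $d_k\le\frac c2D_{k-1}^2+H_k\to0$, and the recursion for $W_k$ gives $W_k\to0$.

**Step 4: the sums in (B2) vanish.** Let $\Pi$ be the orthogonal projector onto $\operatorname{span}(V^\star-V^\star)$. For $v^\star\in V^\star$, the sequence $\|v^j-v^\star\|^2$ is bounded and increases by at most $C/j$ at step $j$. Its total variation over $s\le j\le4s$ is therefore bounded uniformly in $s$.

By subtraction, the same holds for $\langle v^j,v_1^\star-v_2^\star\rangle$ with $v_1^\star,v_2^\star\in V^\star$. Choosing a basis of such differences gives
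$$\sum_{j=s+1}^{4s}\|\Pi(v^j-v^{j-1})\|\le C.$$

Take $T=\lceil\epsilon s\rceil$. Then $\sum_{i=s}^{3s-1}\|\Pi(v^{i+T}-v^i)\|\le CT$. Uniformly for $s\le i<3s$, Step 3 and (B8) give
$$\|(I-\Pi)(v^{i+T}-v^i)\|\le D_i+D_{i+T}=o(1),\qquad\|v^{i+T}-v^i\|\le C\sqrt\epsilon+o(1).$$
The last sum in (B5) is thus at most $o(s)+CT\sqrt\epsilon$. Since also $TH_s\le C\epsilon+o(1)$,
$$\limsup_{s\to\infty}\sum_{j=s+1}^{3s}d_j\le C\sqrt\epsilon,$$
with $C$ independent of $\epsilon$. Letting $\epsilon\to0$ and using (B7) proves (B2). ∎

### B.3 Proof of Theorem 3.3

Fix $j\ge1$. The function $\psi=f-\bar f^j$ is nonnegative, $\mu$-strongly convex and $\beta$-smooth. Put
$$X=\sqrt{\psi(x^\star)},\qquad Y=\sqrt{p_j},\qquad a=\beta/c_p,\qquad a'=\|A\|^2/(\mu c_d).$$
Then $\psi(x^j)\le aY^2$ by (10). Comparing $x^j$ and $x^\star$ with the minimizer of $\psi$ gives
$$\sqrt{\mu/2}\,\|x^j-x^\star\|\le X+\sqrt a\,Y.\tag{B9}$$

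Add (7) at $x=x^\star$ to the one-step case of (8), and use $\hat\Delta_j\ge F^\star-L(x^j,v^j)$. The result is
$$\mathcal E_{j-1}-\mathcal E_j\ge X^2+(1-a)Y^2+d_j-\langle v^j-v^{j-1},Ax^j-b\rangle.$$
The last two terms together are at least $-\|Ax^j-b\|^2/(2c_d)$. By (B9), the Cauchy–Schwarz inequality and $a+a'<1$,
$$\frac{\|Ax^j-b\|^2}{2c_d}\le a'(X+\sqrt a\,Y)^2\le(a+a')X^2+a'Y^2.$$
Hence $\mathcal E_{j-1}-\mathcal E_j\ge\varepsilon(X^2+Y^2)$. With (B9), this proves summability.

If $h\equiv0$, then (5) gives $A^T(v^{j-1}-v^\star)=\nabla\psi(x^\star)-c_p(x^j-x^{j-1})$. By (2), this vector has norm at most $\sqrt{2c_p}\,(X+Y)$. Moreover $v^{j-1}-v^\star\in\operatorname{Range}(A)$, and (B9) gives $\sqrt{\mu/2}\,\|x^{j-1}-x^\star\|\le X+2Y$. Since $1/\mu\le c_d/\sigma_A^2$,
$$\mathcal E_{j-1}\le\frac{c_p}\mu(X+2Y)^2+\frac{c_pc_d}{\sigma_A^2}(X+Y)^2\le\frac{7c_pc_d}{\sigma_A^2}(X^2+Y^2).$$
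The contraction follows. ∎

### B.4 Proof of Theorem 3.4

**Boundedness.** Let $\operatorname{dom}h$ be bounded. Then $\{x^k\}$ is bounded. Taking the infimum over $x$ in (7) and using (10) gives $G_k\le C$. Hence
$$-\hat\Delta_k\le L(x^k,v^k)-F^\star\le-\Delta_{k-1}+C+C\|v^k-v^{k-1}\|\le-\Delta_{k-1}+d_k+C.$$
With $r_k=\|v^k-v^\star\|$, inequality (8) and Lemma 3.1 give $\frac{c_d}2(r_k^2-r_{k-1}^2)\le C-\epsilon_0r_{k-1}$. So $\{r_k\}$ is bounded.

From now on we assume only that $\{z^k\}$ is bounded.

**Claim.** *Let the vectors $y^k,u^k$ and the numbers $\varphi_k$ form bounded sequences, with $u^k-u^{k-1}\to0$. Let $c>0$, $\delta^k=y^k-y^{k-1}$ and $\xi^k=-u^k-c\delta^k$. If*
$$\varphi_k\ge\varphi_j+\langle\xi^j,y^k-y^j\rangle\qquad(1\le j\le k),\tag{B10}$$
*then $\delta^k\to0$.*

To prove this, let first $k$ and then $j$ tend to infinity along subsequences. This shows that (B10) holds for any two cluster points of $(y^k,\xi^k,\varphi_k)$, in either order. By boundedness,
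$$\varphi_{k-1}\ge\varphi_k-\langle\xi^k,\delta^k\rangle-o(1).\tag{B11}$$
So the bounded sequence $\Psi_k=\varphi_k+\langle u^k,y^k\rangle$ satisfies $c\|\delta^k\|^2\le\Psi_{k-1}-\Psi_k+o(1)$.

Adding (B11) to (B10) with $j=k-1$ gives $\|\delta^k\|^2\le\langle\delta^{k-1},\delta^k\rangle+o(1)$, and hence $\|\delta^k\|^2\le\|\delta^{k-1}\|^2+o(1)$. Therefore $cT\limsup\|\delta^k\|^2\le2\sup_k|\Psi_k|$ for every fixed $T$, which proves the claim.

**The steps vanish.** Apply the claim with $y^k=v^k$, $u^k=0$, $c=c_d$ and $\varphi_k=\hat\Delta_k$. Infinite depth gives (B10). The numbers $\varphi_k$ are bounded below by (B10) with $j=1$, and above by the bounded sequence $\Delta_k$. Thus $v^k-v^{k-1}\to0$.

Next take $y^k=x^k$, $u^k=A^Tv^{k-1}$, $c=c_p$ and $\varphi_k=\hat f^{k-1}(x^k)+h(x^k)+\frac\rho2\|Ax^k-b\|^2$. By (5), $\xi^j$ is a subgradient of $\bar f^j+h+\frac\rho2\|A\cdot-b\|^2$ at $x^j$. Infinite depth again gives (B10), and with it a lower bound on $\varphi_k$. The subgradient inequality at $x^\star$, with the quadratic term expanded exactly, reads
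$$F^\star\ge\varphi_k+\langle\xi^k,x^\star-x^k\rangle+\tfrac\rho2\|Ax^k-b\|^2.\tag{B12}$$
This bounds $\varphi_k$ from above. Thus $x^k-x^{k-1}\to0$.

**The residuals vanish.** By (10), $f(x^k)-\bar f^k(x^k)\to0$. So (B12) becomes
$$F^\star\ge L(x^k,v^k)+\tfrac\rho2\|Ax^k-b\|^2-o(1).$$
On the other hand, $L(x^k,v^k)\ge F^\star-\hat\Delta_k\ge F^\star-o(1)$ by the one-step case of (8). Hence $Ax^k-b\to0$.

Applying (2) to $f-\bar f^k$ gives $\nabla f(x^k)-\hat g^k\to0$. The remaining assertion follows from (5) with $g_F^k=\nabla f(x^k)+s^k$. ∎

### B.5 Proof of Theorem 4.1

Extend the standard basis $e_1,\dots,e_{M+1}$ of $\mathbb R^{M+1}$ to all integer indices by $e_{i+M+1}=-e_i$. Let $y^k=\frac12\sum_{i=k-M}^ke_i$. This sequence has period $2(M+1)$ and satisfies $y^k-y^{k-1}=e_k$.

With $a=3-1/M$, define
$$\phi(y)=\frac1M\|y\|^2+\frac12\sum_{i=1}^{M+1}\Big(|\langle e_i-ae_{i+1},y\rangle|-\frac{a-1}2\Big)_+^2.$$
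This function is $2/M$-strongly convex. It is smooth with constant $2/M+(1+a)^2\le16$.

The sum is unchanged if taken over $k-M\le i\le k$. At $y^k$, the inner product equals $(1-a)/2$ for $k-M\le i<k$ and $(1+a)/2$ for $i=k$. Hence $\phi(y^k)=\phi_0$ does not depend on $k$, and
$$\nabla\phi(y^k)=\frac2My^k+e_k-ae_{k+1}=-3e_{k+1}+e_k+\frac1M\sum_{j=k-M+1}^ke_j.$$

Let $\tau^k$ be the tangent plane of $\phi$ at $y^k$, and let $\bar\phi^j(y)=\phi_0-3-\langle e_j,y-y^j\rangle$. The functions $\tau^k,\bar\phi^{k-M+1},\dots,\bar\phi^{k+1}$ all equal $\phi_0-3$ at $y^{k+1}$. Comparing slopes then gives
$$\bar\phi^{k+1}=\frac13\tau^k+\frac13\bar\phi^k+\frac1{3M}\sum_{j=k-M+1}^k\bar\phi^j.\tag{B13}$$
There are only finitely many distinct $\bar\phi^j$. By (B13), their maximum $\bar\phi$ satisfies $\bar\phi\le\frac13\phi+\frac23\bar\phi$, so each $\bar\phi^j$ is a minorant of $\phi$. Thus
$$\hat\phi^k=\max\{\tau^k,\bar\phi^{k-M+1},\dots,\bar\phi^k\}$$
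is convex and satisfies $\tau^k\le\hat\phi^k\le\phi$.

All pieces of $\hat\phi^k$ are active at $y^{k+1}$, so (B13) gives $y^k-y^{k+1}=-e_{k+1}\in\partial\hat\phi^k(y^{k+1})$. Hence $y^{k+1}$ minimizes $\hat\phi^k+\frac12\|\cdot-y^k\|^2$, with aggregate cut $\bar\phi^{k+1}$. In particular, the models have depth $M$.

For (a), let $x=(y,t)\in\mathbb R^{M+2}$ and $f(x)=\phi(y)+t^2/M$, with the constraint $t=0$. Here $\beta=16$ and $\mu=2/M$. Take $c_p=1$, $x^0=(y^0,0)$, $v^0=0$, $\hat f^k(x)=\hat\phi^k(y)$ and $\hat q^k=L(x^{k+1},\cdot)\equiv\phi_0$. Then $x^k=(y^k,0)$ and $v^k=0$ for all $k$. The dual models do not change, so their depth is infinite.

For (b), let $A=I$, $b=0$ and $f(x)=\phi^*(-x)$, where $\phi^*$ is the convex conjugate. Then $\mu=1/16$, $\beta=M/2$, $q=-\phi$, $\ell=16$ and $\nu=2/M$. At $v^k=y^k$, the exact primal update gives $L(x^{k+1},\cdot)=-\tau^k$. With $c_d=1$, $v^0=y^0$ and $\hat q^k=-\hat\phi^k$, BDA-D therefore produces $v^k=y^k$ for all $k$. ∎
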